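# Reconciling Attributed Objects: Undecidability of Refinement in Gradual Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Arisaka's gradual logic, what we treat as an atom may be an attributed object whose analysis has been cut off. Given two descriptions, can their atoms be analysed further so that the descriptions become equivalent? I answer this for *definite* descriptions, those built from atoms by $\wedge$, $\vee$ and the attribute connective $\gtrdot$.

Suppose that the analyses must be definite too. Under the synchronised semantics, the problem is NP-complete when at most one atom is held fixed, and r.e.-complete when two are. Under the unsynchronised semantics, with either of two reduction orders, it is r.e.-complete even when no atom is fixed. With one fixed atom it remains so there if the analyses may use negation. In the undecidable cases, no computable function bounds the depth of analysis needed.

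The main step is that unification in distributive lattices with one endomorphism is undecidable, already for one equation, one unknown and one constant. The same construction makes unification with constants undecidable in the next-time extension of every intermediate logic that lacks the linearity axiom.

## 1. Introduction

I study a question about the atoms of gradual logic. Arisaka [3, 4] extends classical logic with a connective $\gtrdot$, so that $\mathsf{Hat}\gtrdot\mathsf{Green}$ describes a hat with the attribute green. His thesis is that an atom only marks a *recognition cut-off*, the point at which a speaker stops analysing. Two speakers need not stop at the same point.

*Episode.* One customer orders a Sunday hat in green. Another orders a garden hat with a brooch. The milliner knows that a Sunday hat is a hat with a brooch and that a garden hat is a green hat. She hands both customers the same article.

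The milliner has *reconciled* $\mathsf{SundayHat}\gtrdot\mathsf{Green}$ with $\mathsf{GardenHat}\gtrdot\mathsf{Brooch}$. She refined two atoms and held the others fixed. Can one tell, from two descriptions alone, whether some refinement reconciles them? How deep might it have to go?

This is a unification problem, and to my knowledge it has not been posed for gradual logic. There are two semantics in [4]. In the *synchronised* one, the truth of an attribute depends only on its depth. In the *unsynchronised* one, it depends on the object that bears it. The table gives the answers for definite descriptions with at most $k$ fixed atoms.

| Refinements | Fixed atoms | Synchronised | Unsynchronised |
|---|---|---|---|
| definite | $k\le1$ | NP-complete (Theorem 3) | r.e.-complete (Theorem 4) |
| definite | $k\ge2$ | r.e.-complete (Theorem 2) | r.e.-complete (Theorem 4) |
| arbitrary | $k=0$ | always reconcilable | always reconcilable |
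| arbitrary | $k\ge1$ | decidable, by a result announced in [7] | r.e.-complete (Theorem 5) |

Behind the undecidable entries lies a result about lattices. Unification with constants is decidable for semilattices with endomorphisms [5], and van Gool [7] announces decidability for Boolean algebras with one endomorphism. Theorem 1 shows that the case in between, distributive lattices with one endomorphism, is undecidable. The reason is that a refinement without negation is monotone. Monotonicity ties together its values at different valuations, and those ties can carry a computation.

### 1.1. Structure of this work

- Refinement and reconciliation (Section 2).
- The two semantics (Section 3).
- Undecidability for lattices, and the synchronised logic (Section 4).
- The unsynchronised logic, and the depth of refinements (Section 5).
- Earlier work, other base logics and prospects (Section 6).

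## 2. Refinement of Atoms: Logical Particulars

The reduction rules of [4] remove $\neg$ in favour of complemented literals $a^c$, so we treat negation only in that form.

**Definition 1 (Formulas).** A *formula* is built from literals $a$ and $a^c$, where $a$ is an atom, by $\wedge$, $\vee$ and $\gtrdot$. It is *definite* if it contains no complemented literal. Its *depth* is the nesting depth of $\gtrdot$.

The name alludes to Aristotle's indefinite nouns, such as not-man, which are discussed in [4, §6.1]. The symbols $\top$ and $\bot$ are not definite formulas.

**Definition 2 (Refinement/Reconciliation).** A *refinement* $\sigma$ assigns a formula to each atom and acts on definite formulas by substitution. It is *definite* if all its values are. It *reconciles* $A$ and $B$ if $\sigma A\equiv\sigma B$, that is, if $\sigma A$ and $\sigma B$ are true in the same frames.

The *reconciliation problem with $k$ fixed atoms* takes definite formulas $A,B$ and a set of at most $k$ atoms. It asks whether some refinement that fixes those atoms reconciles $A$ and $B$. In the *definite* problem the refinement must be definite.

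We may ask for an entailment instead of an equivalence, because $A$ entails $B$ exactly when $A\vee B\equiv B$.

If no atom is known to be unanalysable, then $k=0$, and the question has content only for definite refinements. Otherwise we could replace every atom by $a\vee a^c$, which makes every definite formula valid in both semantics.

## 3. Mathematical mappings: frames and objects

We use the following notation throughout.

- A *word* over a set $P$ is a subset $w\subseteq P\times\mathbb N$. If $(p,n)\in w$, we say that $p$ holds at position $n$.
- The *shift* of $w$ is $w^+=\{(p,n):(p,n+1)\in w\}$.
- For a chosen atom $a$, put $c_0=a$ and $c_{n+1}=a\gtrdot c_n$.

### 3.1. The synchronised semantics

The synchronisation condition of [4, §3] makes the value of a literal depend only on its position in a chain. A frame is therefore a word $w$ over the atoms. Literals are read at position $0$, the connectives $\wedge$ and $\vee$ are classical, and
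$$w\models A\gtrdot B\quad\text{iff}\quad w\models A\ \text{ and }\ w^+\models B .$$
This clause gives the values of [4] on unit chains. It is preserved by each of the nine reduction rules there; for the rule on $(A\gtrdot B)\gtrdot C$, use absorption. Hence it is the semantics of [4].

The formula $(a\vee a^c)\gtrdot B$ says "next $B$". So reconciliation by arbitrary refinements is a case of unifiability with constants in classical next-time logic, the problem treated in [7]. No proof below depends on [7].

### 3.2. The unsynchronised semantics

We restate [4, §5.2] in set notation.

**Definition 3 (Chains/Objects/Frames).** A *chain* is a literal or an expression $S\gtrdot G$, where the *head* $S$ is an object and the *tail* $G$ is a chain. An *object* is a nonempty finite set of chains, read as their conjunction. For objects $S,T$ we write $S\gtrdot T=\{S\gtrdot G:G\in T\}$.

A literal has *height* $0$. The height of an object is the greatest height of a member, and $\mathrm{ht}(S\gtrdot G)=1+\max(\mathrm{ht}\,S,\mathrm{ht}\,G)$.

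A *frame* $W$ assigns a set of atoms to each finite sequence of objects. Literals are read at the empty sequence, called the *root*. The frame $W/S$ assigns to $(S_1,\dots,S_n)$ what $W$ assigns to $(S,S_1,\dots,S_n)$. Finally,
$$W\models S\gtrdot G\quad\text{iff}\quad W\models S\ \text{ and }\ W/S\models G.$$

A formula $A$ is evaluated by reducing it to an *expansion* $\mathrm{ex}(A)$, a combination of chains under $\wedge$ and $\vee$. In the rules of [4], a disjunctive object stands for each of its disjuncts and for each conjunction of them. Accordingly, the *objects of* an expansion are given by
$$\begin{aligned}
\mathrm{Ob}(G)&=\{\{G\}\},\\
\mathrm{Ob}(E\wedge E')&=\{S\cup S':S\in\mathrm{Ob}(E),\ S'\in\mathrm{Ob}(E')\},\\
\mathrm{Ob}(E\vee E')&=\mathrm{Ob}(E)\cup\mathrm{Ob}(E')\cup\mathrm{Ob}(E\wedge E').
\end{aligned}$$
These are also the clauses of Fine's inclusive truthmaker semantics [6]. They let the disjuncts be conjunctions of chains, as the object distribution rules of [4] require. We write $\mathrm{Ob}(A)$ for $\mathrm{Ob}(\mathrm{ex}(A))$.

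The map $\mathrm{ex}$ fixes literals and commutes with $\wedge$ and $\vee$. For $A\gtrdot B$ we consider two reduction orders. The brackets replace each chain $G$ that is a leaf of $\mathrm{ex}(B)$.

- *Objects first:* $\ \mathrm{ex}(A\gtrdot B)=\bigvee_{S\in\mathrm{Ob}(A)}\mathrm{ex}(B)[G\mapsto S\gtrdot G]$.
- *Attributes first:* $\ \mathrm{ex}(A\gtrdot B)=\mathrm{ex}(B)\big[G\mapsto\bigvee_{S\in\mathrm{Ob}(A)}(S\gtrdot G)\big]$.

The two orders differ, contrary to the normalisation claim in [4, §5.2]. Let $a$ and $b$ hold at the root, let $c$ hold only at $(\{a\})$, and let $d$ hold only at $(\{b\})$. Then $(a\vee b)\gtrdot(c\wedge d)$ is false with objects first and true with attributes first.

Fix either order. Our results hold for both, since we use only the following lemma. A formula built by $\gtrdot$ alone is identified with the chain to which it expands.

**Lemma 1 (Objects).** For all formulas $A,B$ and every frame $W$:

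1. $W\models A$ iff some member of $\mathrm{Ob}(A)$ is true in $W$.
2. If $S\in\mathrm{Ob}(A)$ and $T\in\mathrm{Ob}(B)$, then $S\gtrdot T\in\mathrm{Ob}(A\gtrdot B)$.
3. Each $U\in\mathrm{Ob}(A\gtrdot B)$ consists of chains with heads in $\mathrm{Ob}(A)$, and the set of their tails belongs to $\mathrm{Ob}(B)$.
4. If $A$ or $B$ is a chain, then $W\models A\gtrdot B$ iff some $S\in\mathrm{Ob}(A)$ has $W\models S$ and $W/S\models B$.

*Proof.* Induction on expansions gives (1), and shows that $\mathrm{Ob}(E)$ is nonempty and closed under unions. With objects first, the members of $\mathrm{Ob}(A\gtrdot B)$ are the nonempty unions of the sets $S\gtrdot T$ in (2). This gives (2) and (3). With attributes first, both follow by induction on $\mathrm{ex}(B)$. Item (4) follows from (1)–(3). ∎

In either semantics, the truth of a formula depends on finitely many entries of the frame, and these can be listed. So equivalence is decidable. By searching through refinements, we see that all our reconciliation problems are recursively enumerable (r.e.).

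## 4. Undecidability

The argument has three stages:

1. to express the run of a machine by lattice inequalities;
2. to compress them into one inequality with one unknown and one constant;
3. to translate that inequality into gradual logic.

### 4.1. Inequalities that follow a computation

**Definition 4 (Systems/Solutions).** A *term* is built from *constants* and *unknowns* by $\wedge$, $\vee$ and a unary operation $\bigcirc$. It is *ground* if it has no unknown. A *system* is a finite set of inequalities $s\le t$ between terms.

Interpret each unknown by a set of words over the constants. Put $w\models p$ iff $(p,0)\in w$, put $w\models X$ iff $w\in X$, and put $w\models\bigcirc t$ iff $w^+\models t$. Read $\wedge$ and $\vee$ classically.

The interpretation is a *solution* if, for each inequality $s\le t$, every word satisfying $s$ satisfies $t$. It is a *term solution* if each of its sets is defined by a ground term. It is *monotone* if each of its sets is upward closed under inclusion of words.

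Every term solution is monotone.

A *machine* is a deterministic two-counter machine. It has an initial state $q_0$, an accepting state and a rejecting state $q_{\mathrm{rej}}$. These three are distinct, and no transition leaves the last two. A transition has the form $\delta=(q,g_1,g_2,q')$ with $q\ne q'$. It applies to counter $j$ the partial map $g_j$, which is one of
$$\mathrm{keep}:n\mapsto n,\qquad \mathrm{inc}:n\mapsto n+1,\qquad \mathrm{dec}:n+1\mapsto n,\qquad \mathrm{zero}:0\mapsto0 .$$
The run starts at $(q_0,0,0)$.

Say that a set of machines *separates* if it contains every accepting machine and no rejecting machine. We use the standard fact that the accepting and the rejecting machines are effectively inseparable [8, 13]. Thus **every separating set is undecidable, and every r.e. separating set is many-one complete for the r.e. sets.**

**Definition 5 (The system $E_M$).** Let $M$ be a machine. For each state $q$ and each $j\in\{1,2\}$, take a *register* $r=qj$ with constants $u_r$ and $z_r$. Take one further constant $o$. The unknowns are $K_r$ for each register, $X_q$ and $Y_q$ for each state, and $D_{\delta j}$ for each transition $\delta$ and each $j$.

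Given $\delta=(q,g_1,g_2,q')$ and $j$, write $u,z$ for the constants of $qj$, and $u',z'$ for those of $q'j$. Define offsets $d,d'$ and a term $\mathit{Mis}_{\delta j}$ by the table.

| $g_j$ | $d$ | $d'$ | $\mathit{Mis}_{\delta j}$ |
|---|---|---|---|
| keep | 0 | 0 | $D_{\delta j}$ |
| inc | 0 | 1 | $z'\vee D_{\delta j}$ |
| dec | 1 | 0 | $z\vee D_{\delta j}$ |
| zero | 0 | 0 | $u\vee D_{\delta j}$ |

Put $L_{\delta j}=(\bigcirc^{d}z\wedge\bigcirc^{d'}u')\vee(\bigcirc^{d}u\wedge\bigcirc^{d'}z')$. The system $E_M$ consists of all instances of:

- **(E1)** $\ z_r\vee(u_r\wedge\bigcirc K_r)\le K_r$.
- **(E2)** $\ K_{q1}\wedge K_{q2}\le X_q\vee Y_q$.
- **(E3)** $\ D_{\delta j}\le L_{\delta j}\vee(u\wedge\bigcirc D_{\delta j})$.
- **(E4)** $\ X_q\wedge Y_{q'}\le o\vee\mathit{Mis}_{\delta1}\vee\mathit{Mis}_{\delta2}$, where $\delta$ leads from $q$ to $q'$.
- **(E5)** $\ z_{q_01}\wedge z_{q_02}\le X_{q_0}$.
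- **(E6)** $\ X_{q_{\mathrm{rej}}}\le o$.

A register stores $n$ by having $u_r$ at the positions below $n$ and $z_r$ at position $n$. Informally, $K_r$ says that $r$ stores something. The unknown $X_q$ says that the registers of $q$ store a reachable configuration, and $Y_q$ that they store an unreachable one. The term $\mathit{Mis}_{\delta j}$ says that two registers do not fit the transition. The constant $o$ stands in for falsity.

**Lemma 2 (Acceptance).** If $M$ accepts, then $E_M$ has a term solution.

*Proof.* Let $N$ exceed every counter value in the run. Omitting empty conjunctions and disjunctions, put
$$\langle r,n\rangle=\bigwedge_{i<n}\bigcirc^iu_r\ \wedge\ \bigcirc^nz_r\quad(n<N),\qquad\qquad \langle r,N\rangle=\bigwedge_{i<N}\bigcirc^iu_r .$$
Define
$$\begin{aligned}
K_r&=\bigvee_{n\le N}\langle r,n\rangle,\\
D_{\delta j}&=\bigvee_{i\le N}\Big(\bigwedge_{h<i}\bigcirc^hu\ \wedge\ \bigcirc^iL_{\delta j}\Big),\\
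X_q&=o\vee\bigvee\{\langle q1,m\rangle\wedge\langle q2,n\rangle:(q,m,n)\text{ is in the run}\},\\
Y_q&=\bigvee\{\langle q1,m\rangle\wedge\langle q2,n\rangle:m,n\le N,\ (q,m,n)\text{ is not in the run}\}.
\end{aligned}$$
Inequality (E1) holds because $z_r=\langle r,0\rangle$ and $u_r\wedge\bigcirc\langle r,n\rangle\le\langle r,\min(n+1,N)\rangle$. Inequalities (E2), (E3), (E5) and (E6) are immediate from the definitions.

For (E4), let $w$ satisfy $X_q\wedge Y_{q'}$ but not $o$. Then $w$ satisfies $\langle qj,m_j\rangle$ and $\langle q'j,n_j\rangle$ for $j=1,2$, where $(q,m_1,m_2)$ is in the run and $(q',n_1,n_2)$ is not. The run is closed under transitions. So for some $j$, the value $g_j(m_j)$ is undefined or differs from $n_j$. Write $m=m_j$ and $n=n_j$, and note that $m<N$.

If $g_j(m)$ is undefined, or if $g_j=\mathrm{inc}$ and $n=0$, then the constant disjunct of $\mathit{Mis}_{\delta j}$ holds. Otherwise $m-d$ and $n-d'$ are distinct natural numbers. Let $i$ be the smaller one. Since $i\le m$, the constant $u$ holds at all positions below $i$. There are two cases.

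- If $i=m-d<n-d'$, then $z$ holds at $i+d$ and $u'$ holds at $i+d'$.
- If $i=n-d'<m-d$, then $n\le m<N$. So $z'$ holds at $i+d'$ and $u$ holds at $i+d$.

In both cases $w\models\bigcirc^iL_{\delta j}$, and hence $w\models D_{\delta j}$. ∎

For a configuration $C=(q,m_1,m_2)$, let $v(C)$ be the word
$$v(C)=\bigcup_{j=1,2}\big(\{(u_{qj},i):i<m_j\}\cup\{(z_{qj},m_j)\}\big).$$

**Lemma 3 (One step).** Let $C$ and $C'$ be configurations with states $q$ and $q'$. Every solution of $E_M$, monotone or not, has the following properties.

1. If $v(C)\subseteq w$, then $w\in X_q\cup Y_q$.
2. If $C'$ is the successor of $C$, then $v(C)\cup v(C')\notin X_q\cap Y_{q'}$.

*Proof.* (1) By (E1), $w\models\bigcirc^{m_j}K_{qj}$. Downward induction with (E1) gives $w\models K_{qj}$. Now apply (E2).

(2) Let $w=v(C)\cup v(C')$, and let $\delta$ be the transition taken. Fix $j$, and let $m$ and $n$ be the values of counter $j$ in $C$ and $C'$. Then $m-d=n-d'$. Since $q\ne q'$, the words $v(C)$ and $v(C')$ use different constants.

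For $L_{\delta j}$ to hold at position $i$, we would need $i=m-d<n-d'$ or $i=n-d'<m-d$. So it holds nowhere. As $u$ fails at position $m$, (E3) gives $w\not\models\bigcirc^mD_{\delta j}$. Downward induction with (E3) gives $w\not\models D_{\delta j}$.

The constant disjunct of $\mathit{Mis}_{\delta j}$ fails because $n=g_j(m)$, and $o$ fails too. Now apply (E4). ∎

**Lemma 4 (Rejection).** If $M$ rejects, then $E_M$ has no monotone solution.

*Proof.* Suppose it has one. Let $C_0,\dots,C_\ell$ be the run, with states $q_0,\dots,q_\ell$. We show by induction that $v(C_i)\in X_{q_i}$. For $i=0$ this is (E5).

Assume $v(C_i)\in X_{q_i}$ with $i<\ell$, and put $w=v(C_i)\cup v(C_{i+1})$. By monotonicity, $w\in X_{q_i}$. By Lemma 3(2), $w\notin Y_{q_{i+1}}$. By monotonicity again, $v(C_{i+1})\notin Y_{q_{i+1}}$. By Lemma 3(1), $v(C_{i+1})\in X_{q_{i+1}}$.

Thus $v(C_\ell)\in X_{q_{\mathrm{rej}}}$. Since $o$ fails at $v(C_\ell)$, this contradicts (E6). ∎

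### 4.2. One inequality, one unknown, one constant

**Proposition 1 (Compression).** From a machine $M$ one can compute an inequality $s_M\le t_M$, in one unknown $X$ and one constant $p$, with two properties. If $M$ accepts, it has a term solution. If $M$ rejects, it has no monotone solution.

*Proof.* We transform $E_M$ three times. Each time, a term solution of the old system gives one of the new system, and a monotone solution of the new system gives one of the old. Lemmas 2 and 4 then finish the proof. Since $\bigcirc$ distributes over $\wedge$ and $\vee$, we may regard any term as a lattice combination of leaves $\bigcirc^np$ and $\bigcirc^nX$.

*One inequality.* Replace the inequalities $s_i\le t_i$ by
$$\bigvee_i(e_i\wedge\bigcirc s_i)\le\bigvee_i(e_i\wedge\bigcirc t_i),$$
where the $e_i$ are new constants. An old term solution solves this inequality. Conversely, take a new monotone solution and restrict it to words $w$ over the old constants. To obtain $s_i\le t_i$ at $w$, evaluate the new inequality at the word that has only $e_i$ at position $0$ and has shift $w$.

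*One unknown.* Let $s\le t$ have unknowns $X_0,\dots,X_{k-1}$, where $k\ge2$, and let all its exponents be at most $h$. Form $\hat s$ and $\hat t$ by the replacements
$$\bigcirc^nX_i\mapsto\bigcirc^{kn+i}X,\qquad\bigcirc^np\mapsto\bigcirc^{kn+k-1}p\quad\text{for each constant }p.$$
Take new constants $f_0,\dots,f_{k-1}$ and put
$$F=\bigwedge_{n<k(h+1)}\bigcirc^nf_{n\bmod k},\qquad F'=\bigvee_{n<k(h+1)}\ \bigvee_{i\ne n\bmod k}\bigcirc^nf_i .$$
The new inequality is $F\wedge\hat s\le F'\vee\hat t$.

Let ground terms $\xi_i$ solve the old inequality. Obtain $\xi_i'$ from $\xi_i$ by the replacement $\bigcirc^np\mapsto\bigcirc^{kn+k-1-i}p$, and set $X=\bigvee_i(f_i\wedge\xi_i')$. Suppose that a word $v$ satisfies $F$ but not $F'$. Put $w=\{(p,n):(p,kn+k-1)\in v\}$, with $p$ ranging over the old constants. For $n\le h$, the only new constant at position $kn+i$ of $v$ is $f_i$. Hence
$$v\models\bigcirc^{kn+i}X\iff v\models\bigcirc^{kn+i}\xi_i'\iff w\models\bigcirc^n\xi_i .$$
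So $\hat s$ and $\hat t$ take at $v$ the values of $s$ and $t$ at $w$, and the new inequality holds.

Conversely, let $X$ be a new monotone solution. For a word $w$ over the old constants, put
$$\hat w=\{(p,kn+k-1):(p,n)\in w\}\cup\{(f_{n\bmod k},n):n\in\mathbb N\}.$$
The sets $X_i=\{w:\hat w\models\bigcirc^iX\}$ are upward closed. The $k$-fold shift of $\hat w$ is $\widehat{w^+}$, so $s$ and $t$ take at $w$ the values of $\hat s$ and $\hat t$ at $\hat w$. Since $\hat w$ satisfies $F$ and not $F'$, the sets $X_i$ solve $s\le t$.

*One constant.* Let the constants be $p_0,\dots,p_{b-1}$. Replace $\bigcirc^np_i$ by $\bigcirc^{bn+i}p$, and replace $\bigcirc^nX$ by $\bigcirc^{bn}X$. The bijection $(p_i,n)\mapsto(p,bn+i)$ induces an order isomorphism on words. It carries the shift to the $b$-fold shift, and it matches the sets defined by ground terms. So it matches solutions of both kinds. ∎

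**Theorem 1 (Distributive lattices with an endomorphism).** Unifiability of one equation, in one unknown and one free constant, modulo the theory of distributive lattices with one endomorphism is r.e.-complete. The same holds for bounded distributive lattices with a bound-preserving endomorphism.

*Proof.* The free algebra on $p$ is the free distributive lattice on the generators $\bigcirc^np$. An inequality holds in it exactly when it holds at every word. Any variables left in a unifier can be replaced by $p$. Thus $s_M\vee t_M=t_M$ is unifiable exactly when $s_M\le t_M$ has a term solution. By Proposition 1, the machines for which this happens form a separating set, and this set is r.e.

In the bounded case, terms containing $0$ or $1$ still define upward closed sets, so the same argument applies. ∎

### 4.3. The synchronised logic

Let $G$ be a definite formula built by $\gtrdot$ alone, let $P$ be a definite formula, and let $x$ be an atom occurring in neither. The *translation along* $(G,P)$ commutes with $\wedge$ and $\vee$ and satisfies
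$$p^*=P,\qquad X^*=x,\qquad(\bigcirc t)^*=G\gtrdot t^*.$$

**Lemma 5 (Translation).** Suppose that the ground term $\xi$ solves $s_M\le t_M$. In either semantics, the refinement that sends $x$ to $\xi^*$ and fixes all other atoms makes $s_M^*$ entail $t_M^*$.

*Proof.* The operation $B\mapsto G\gtrdot B$ respects equivalence and distributes over $\wedge$ and $\vee$. This follows from §3.1 in the synchronised case and from Lemma 1(4) in the other. Given a frame, let $w$ consist of the pairs $(p,n)$ such that $(\bigcirc^np)^*$ is true in it. For every ground term $t$, the formula $t^*$ is then true in the frame iff $w\models t$. Apply this to $s_M$ and $t_M$ with $\xi$ substituted for $X$. ∎

Each of the three undecidability proofs for gradual logic now has the same shape. We compute an instance from $M$ and show that it is reconcilable if $M$ accepts. We then show that every reconciling refinement yields a monotone solution of $s_M\le t_M$. By Proposition 1, the machines with reconcilable instances form an r.e. separating set.

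**Theorem 2 (Two fixed atoms).** In the synchronised logic, definite reconciliation with two fixed atoms is r.e.-complete, even if only one other atom occurs.

*Proof.* Fix $a$ and $b$, translate along $(a,b)$, and ask that $s_M^*$ entail $t_M^*$. If $M$ accepts, Lemma 5 gives a definite refinement.

Conversely, let a definite $\sigma$ give the entailment. For a word $w$ over $\{p\}$, let $W_w$ be the frame in which $a$ holds everywhere, $b$ holds where $p$ holds in $w$, and no other atom holds. Then $W_w\models a\gtrdot B$ iff $W_{w^+}\models B$. Hence $X=\{w:W_w\models\sigma x\}$ solves $s_M\le t_M$. It is upward closed because $\sigma x$ is definite. ∎

The number two cannot be lowered.

**Theorem 3 (At most one fixed atom).** In the synchronised logic, definite reconciliation with $k$ fixed atoms is NP-complete for $k=0$ and for $k=1$. If two formulas of depth at most $d$ can be so reconciled, then a refinement whose values have depth at most $d+2$ suffices.

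*Proof.* Let $a$ be the fixed atom, or any atom if none is fixed. Extend each map $\nu$ from atoms to $\mathbb N$ to definite formulas by
$$\nu(A\wedge B)=\max(\nu A,\nu B),\qquad\nu(A\vee B)=\min(\nu A,\nu B),\qquad\nu(A\gtrdot B)=\max(\nu A,\nu B+1).$$
Let $\rho$ be the extension of the zero map. Two facts follow by induction on $A$.

- Let all atoms hold at the positions below $n$, and none elsewhere. Then $A$ is true iff $\rho A<n$. So equivalent definite formulas have the same value under $\rho$.
- If $a$ is the only atom of $A$, then $A\equiv c_{\rho A}$.

If $\sigma$ reconciles $A$ and $B$, the first fact shows that $\nu(x)=\rho(\sigma x)$ satisfies $\nu A=\nu B$. If $\nu A=\nu B$, the second shows that $x\mapsto c_{\nu(x)}$ reconciles them. So the problem is to solve $\nu A=\nu B$, subject to $\nu(a)=0$ if $a$ is fixed.

Suppose $\nu A=\nu B=\theta$. Both values are max–min combinations of numbers $\nu(x)+j$ with $0\le j\le d$. Put $m=\max(0,\theta-d-1)$ and $\theta'=\theta-m$, and define
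$$\nu'(x)=\min\big(\max(\nu(x)-m,0),\ \theta'+1\big).$$
Then $\nu'(x)+j$ is below, equal to or above $\theta'$ exactly as $\nu(x)+j$ is below, equal to or above $\theta$. This is clear when $\nu'(x)=\nu(x)-m$. If $\nu(x)-m>\theta'+1$, both are above. If $\nu(x)<m$, then $\theta'=d+1$ and both are below.

It follows that $\nu'A=\nu'B=\theta'$. Moreover $\nu'$ is at most $d+2$ on atoms, and $\nu'(a)=0$ if $\nu(a)=0$. This gives the depth bound and membership in NP.

For hardness, let $\varphi$ be a CNF formula in $x_1,\dots,x_n$. Obtain $A$ by replacing each $\neg x_i$ with a new atom $x_i'$, and let $B=\bigvee_i(x_i\wedge x_i')$. Then $\varphi$ is satisfiable iff some truth assignment makes $A$ true and $B$ false. We claim that this holds iff $A\gtrdot A$ and $B$ are reconcilable by a definite refinement, that is, iff $\nu A+1=\nu B$ for some $\nu$.

Given such an assignment, let $\nu$ be $0$ on true atoms and $1$ on false atoms. Then $\nu A=0$ and $\nu B=1$. Given such a $\nu$, declare $x$ true iff $\nu(x)\le\nu A$. Then $A$ is true and $B$ is false. ∎

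## 5. Analysis

### 5.1. Objects can stand in for constants

Theorem 3 holds because synchronisation lets us collapse every refinement to the formulas $c_n$. Without synchronisation, the two bracketings of $y\gtrdot y\gtrdot y$ stay apart under every definite refinement of $y$. They can therefore do the work of two fixed atoms.

Let $\mathbf 1$ be the frame in which all atoms hold everywhere, and $\mathbf 0$ the frame in which none holds anywhere. Every definite chain is true in $\mathbf 1$ and false in $\mathbf 0$, and so is every definite formula.

**Theorem 4 (No fixed atom).** In the unsynchronised logic, under either reduction order, definite reconciliation with no fixed atom is r.e.-complete, even if only two atoms occur.

*Proof.* Put
$$\mathit{Next}=y\gtrdot(y\gtrdot y),\qquad\mathit{Flag}=(y\gtrdot y)\gtrdot y.$$
Translate along $(\mathit{Next},\ \mathit{Flag}\gtrdot y)$, and ask that $s_M^*$ entail $t_M^*$. If $M$ accepts, Lemma 5 gives a definite refinement.

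Conversely, let a definite $\sigma$ give the entailment, and write $H=\sigma y$. Choose $R\in\mathrm{Ob}(H)$ of least height $h$, and put
$$S_N=R\gtrdot(R\gtrdot R),\qquad S_F=(R\gtrdot R)\gtrdot R .$$
By Lemma 1(2), $S_N\in\mathrm{Ob}(\sigma\mathit{Next})$ and $S_F\in\mathrm{Ob}(\sigma\mathit{Flag})$. Both have height $h+2$.

By Lemma 1(3), every object of $H\gtrdot H$ has height at least $h+1$. Using Lemma 1(3) again, we obtain two facts.

- Every object of $\sigma\mathit{Next}$ contains a chain whose tail has height at least $h+1$. So it has height at least $h+2$, and it is not $S_F$.
- Every object of $\sigma\mathit{Flag}$ contains a chain whose head has height at least $h+1$. So it has height at least $h+2$, and it is not $S_N$.

In particular $S_N\ne S_F$. Define frames $W_w$, simultaneously for all words $w$ over $\{p\}$, by recursion on the length of sequences. All atoms hold at the root, and
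$$W_w/S=\begin{cases}\mathbf 1&\text{if }\mathrm{ht}\,S\le h+1,\\ W_{w^+}&\text{if }S=S_N,\\ \mathbf 1&\text{if }S=S_F\text{ and }(p,0)\in w,\\ \mathbf 0&\text{otherwise.}\end{cases}$$
By induction on height, every definite chain of height at most $h+2$ is true in $W_w$. So $S_N$ and $S_F$ are true in $W_w$.

Let $B$ be definite. We claim that
$$W_w\models\sigma\mathit{Next}\gtrdot B\iff W_{w^+}\models B .$$
From right to left, use Lemma 1(1) and (2) with the object $S_N$. From left to right, take a true object $U$ of $\sigma\mathit{Next}\gtrdot B$. Each chain $S\gtrdot G$ in $U$ has a definite tail that is true in $W_w/S$, so $W_w/S\ne\mathbf 0$. By the first fact, $S=S_N$. By Lemma 1(3), the tails form an object of $B$, and this object is true in $W_{w^+}$.

The same argument with the second fact gives
$$W_w\models\sigma\mathit{Flag}\gtrdot H\iff W_w/S_F\models H\iff(p,0)\in w .$$

Put $X=\{w:W_w\models\sigma x\}$. By induction on terms $t$, we have $w\models t$ iff $W_w\models\sigma(t^*)$. So $X$ solves $s_M\le t_M$. Enlarging $w$ only adds atoms to the entries of $W_w$, which preserves the truth of definite formulas. So $X$ is upward closed. ∎

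### 5.2. Refinements with negation

In the synchronised logic, allowing negation removes the monotonicity on which Lemma 4 rests. Without synchronisation, an entailment can restrict which objects a refinement has, and this brings monotonicity back.

**Theorem 5 (Arbitrary refinements).** In the unsynchronised logic, under either reduction order, reconciliation by arbitrary refinements with one fixed atom is r.e.-complete.

*Proof.* Fix $a$. Translate along $(c_1,\ c_2\gtrdot a)$, and put $\mathit{Test}=c_3\gtrdot a$. We ask that $A_i$ entail $B_i$ for $i=1,2$, where
$$\begin{aligned}
A_1&=s_M^*,&B_1&=t_M^*,\\
A_2&=(x\vee y)\gtrdot\mathit{Test},\qquad&B_2&=\big(p^*\vee(c_1\gtrdot y)\big)\gtrdot\mathit{Test}.
\end{aligned}$$
Let $\mathbf a$ be the frame in which $a$ holds exactly at the sequences $(\{a\},\dots,\{a\})$, including the empty one, and no other atom holds. Call $W$ *standard* if $a$ holds at its root and $W/\{a\}=\mathbf a$. Every $c_n$ is true in a standard frame.

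*The two entailments form one instance.* Put
$$A=\bigvee_{i=1,2}\big(c_i\gtrdot(a\gtrdot A_i)\big),\qquad B=\bigvee_{i=1,2}\big(c_i\gtrdot(a\gtrdot B_i)\big).$$
If $\sigma$ gives both entailments, then $\sigma A$ entails $\sigma B$, by Lemma 1(4). Suppose instead that a frame $V$ satisfies $\sigma A_i$ but not $\sigma B_i$. Choose a standard $W$ such that $W/\{c_{3-i}\}=\mathbf 0$, the atom $a$ holds at the root of $W/\{c_i\}$, and $(W/\{c_i\})/\{a\}=V$. Then $W$ satisfies $\sigma A$ but not $\sigma B$.

*Acceptance.* Let $\xi$ be a term solution whose exponents are at most $m$. Put $\sigma x=\xi^*$ and $\sigma y=\bigvee_{n\le m}(\bigcirc^np)^*$. Lemma 5 gives the first entailment. Every object of $\sigma x\vee\sigma y$ is a nonempty set of chains $(\bigcirc^np)^*$ with $n\le m$. Every such set is an object of $p^*\vee(c_1\gtrdot\sigma y)$. So Lemma 1(4) gives the second entailment.

*Extracting a monotone solution.* Let $\sigma$ fix $a$ and give both entailments. Let $W_w$ be the standard frame with only $a$ at its root and with
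$$W_w/\{c_1\}=W_{w^+},\qquad W_w/\{c_2\}=\begin{cases}\mathbf a&\text{if }(p,0)\in w,\\ \mathbf 0&\text{otherwise,}\end{cases}$$
and $W_w/S=\mathbf 0$ for every $S$ other than $\{a\},\{c_1\},\{c_2\}$. By Lemma 1(4) and the first entailment, $X=\{w:W_w\models\sigma x\}$ solves $s_M\le t_M$.

We claim that every object $S$ of $\sigma x$ or of $\sigma y$ that is true in some $W_w$ consists of chains $(\bigcirc^np)^*$. We use induction on the height of $S$.

Obtain $W'$ from $W_w$ by replacing $W_w/S$ with $\mathbf 1$. The truth of $S$ depends only on the root and on the frames $W_w/T$ with $\mathrm{ht}\,T<\mathrm{ht}\,S$. So $S$ is still true in $W'$. Hence $W'\models\sigma A_2$, and therefore $W'\models\sigma B_2$.

The chain $\mathit{Test}$ is false in $\mathbf 0$, in $\mathbf a$ and in $W_{w^+}$. So $S$ is the only object $T$ with $W'/T\models\mathit{Test}$. By Lemma 1(4), $S$ is an object of $p^*\vee(c_1\gtrdot\sigma y)$. Thus $S$ is $\{p^*\}$, or $\{c_1\}\gtrdot T$, or the union of these, for some $T\in\mathrm{Ob}(\sigma y)$. In the last two cases, $T$ is true in $W_{w^+}$ and has smaller height than $S$. The claim follows.

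The chain $(\bigcirc^np)^*$ is true in $W_w$ iff $(p,n)\in w$. By the claim and Lemma 1(1), $X$ is upward closed. ∎

### 5.3. There is no computable recognition cut-off

In the setting of Theorem 3, analysis may stop two levels beyond the depth of the given descriptions. In the undecidable settings, no computable depth is always enough.

**Corollary 1.** In each of the settings of Theorems 2, 4 and 5, there is no computable function $f$ such that every reconcilable pair of length $n$ is reconciled by a refinement whose values have depth at most $f(n)$.

*Proof.* In each of the three proofs, the extracted solution is $X=\{w:W_w\models\sigma x\}$. Suppose that $\sigma x$ has depth at most $m$. Then membership of $w$ in $X$ depends only on positions $0,\dots,m$ of $w$. In the synchronised case this is immediate. In the unsynchronised case, the objects of $\sigma x$ have height at most $m$, so their truth depends only on sequences of length at most $m$.

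Only finitely many sets of words depend on those positions alone, and we can test each for being a monotone solution. If $f$ existed, we could run this test with $m=f(n)$, where $n$ is the length of the instance built from $M$. The machines that pass would form a decidable separating set. ∎

## 6. Conclusion

Whether further analysis can make two definite descriptions agree is undecidable in both gradual logics, if the analysis is definite. With synchronisation this takes two fixed atoms, and without it none. I close with the connections to earlier work and one further consequence of the construction.

### 6.1. Connection to unification theory

Baader and Narendran [5] introduced unification of concept descriptions to detect when differently written descriptions can mean the same thing. Reconciliation carries their question over to gradual logic. Their decidability result is for the description logic $\mathcal{FL}_0$, that is, for semilattices with unit and homomorphisms.

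Anantharaman, Narendran and Rusinowitch proved decidability for semilattices with a binary operation that distributes on one or both sides [2]. They proved undecidability for semilattices with several commuting homomorphisms [1]. Without idempotence, a single homomorphism already gives undecidability [9]. Theorem 1 uses a single homomorphism over a locally finite theory.

Wolter and Zakharyaschev [15] used two-counter machines, with unifiers read off finite runs, to prove undecidability for modal logics with the universal modality. Lemma 2 follows that pattern. Pawlowski [10] has recently shown that unification in the modal logic $\mathbf K$ is undecidable. Both results concern Boolean languages with branching modalities. Theorem 1 has no negation and one deterministic modality.

The idea of enforcing a run through overlapping pairs of consecutive configurations comes from the undecidability proofs for games with incomplete information by Peterson and Reif [11] and by Pnueli and Rosner [12]. In Lemma 4, monotonicity takes the place of a player's limited view.

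### 6.2. Other base logics

Arisaka [4, §6.2] suggests replacing classical logic by other Boolean base logics. Our construction says something about non-Boolean ones, where the persistence of truth supplies monotonicity even when negation is allowed.

Let $\Lambda$ be an intermediate propositional logic. Treat each $\bigcirc^np$ and each $\bigcirc^nX$ as a propositional variable, and let $\bigcirc$ act on formulas by raising every exponent. A formula is *unifiable in $\Lambda$ with next* if some substitution for its unknowns, commuting with $\bigcirc$ and fixing the constants, turns it into a theorem of $\Lambda$. Without $\bigcirc$, this problem is decidable for intuitionistic logic [14].

**Theorem 6.** If $\Lambda$ does not prove $(e\to f)\vee(f\to e)$, then unifiability with constants in $\Lambda$ with next is undecidable. In particular, this holds for intuitionistic logic.

*Proof.* Let $\Phi_M$ be the conjunction of the implications $s\to t$ for the inequalities $s\le t$ of $E_M$. If $M$ accepts, Lemma 2 gives a unifier, since valid inequalities of distributive lattices are intuitionistic theorems.

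Suppose that $M$ rejects and that $\sigma$ unifies $\Phi_M$. By a further substitution, we may assume that the values of $\sigma$ involve only the constants of $E_M$. The canonical Kripke model of $\Lambda$ has a point $\gamma$ below points $\alpha$ and $\beta$, where $\alpha$ forces $e$ but not $f$, and $\beta$ forces $f$ but not $e$.

For words $w,w'$, let $\tau_{w,w'}$ be the substitution
$$\bigcirc^np\ \mapsto\ \begin{cases}\top&\text{if }(p,n)\in w\cap w',\\ e&\text{if }(p,n)\in w\setminus w',\\ f&\text{if }(p,n)\in w'\setminus w,\\ e\wedge f&\text{otherwise.}\end{cases}$$
It preserves theorems of $\Lambda$, and $\tau_{w,w'}(\bigcirc A)=\tau_{w^+,w'^+}(A)$.

At and above $\alpha$, the formula replacing $\bigcirc^np$ is equivalent to $\top$ if $(p,n)\in w$, and to $f$ otherwise. So for each unknown $U$, the set
$$U^\alpha=\{w:\alpha\Vdash\tau_{w,w'}(\sigma U)\}$$
does not depend on $w'$. Forcing at a point treats $\wedge$ and $\vee$ classically, so these sets form a solution of $E_M$. Likewise, the sets $U^\beta=\{w':\beta\Vdash\tau_{w,w'}(\sigma U)\}$ form a solution.

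Let $C$ have state $q$, and suppose $v(C)\subseteq w\cap w'$. The induction of Lemma 3(1), carried out at $\gamma$, shows that $\gamma$ forces $\tau_{w,w'}(\sigma X_q)$ or $\tau_{w,w'}(\sigma Y_q)$. By persistence,
$$w\notin Y_q^\alpha\ \Rightarrow\ w'\in X_q^\beta,\qquad\qquad w'\notin Y_q^\beta\ \Rightarrow\ w\in X_q^\alpha .$$

Let $C_0,\dots,C_\ell$ be the run, with states $q_0,\dots,q_\ell$. Put $w_i=v(C_i)\cup v(C_{i+1})$ for $i<\ell$, and put $w_\ell=v(C_\ell)$. Then $v(C_{i+1})\subseteq w_i\cap w_{i+1}$. By (E5), $w_0\in X^\alpha_{q_0}$. By Lemma 3(2) and the two implications, induction gives $w_i\in X^\alpha_{q_i}$ for even $i$, and $w_i\in X^\beta_{q_i}$ for odd $i$. At $i=\ell$ this contradicts (E6).

So the machines $M$ for which $\Phi_M$ is unifiable form a separating set. ∎

### 6.3. Prospects

I have not determined whether unsynchronised definite reconciliation is decidable when only one atom occurs. Theorem 6 leaves open the non-classical logics that prove the linearity axiom. There is also the dual question, which unsynchronised equivalences survive *every* refinement of their atoms.
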